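# Sensitivity analysis in linear optimization: Shrinking and expanding support sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the right hand side and the objective of a linear optimization problem with a fixed matrix $A$ depend affinely on one parameter. Ghaffari Hadigheh and Terlaky proved that the parameter values preserving the support of a given optimal solution form the intersection of a primal and a dual interval. We extend this theorem to supports that may vary between two index sets $K\subseteq U$ enclosing the given support. This includes shrinking supports and expanding supports. Put $N=|U\setminus K|$, $k=\operatorname{rank}A_U-\operatorname{rank}A_K$ and $\kappa=\min\{k,N-k\}$. The admissible values form a union of at most $2^{\kappa+2}\binom{N}{\lceil\kappa/2\rceil}$ such intersections, each found by a bounded number of linear optimization problems. For fixed $\kappa$, the order $N^{\lceil\kappa/2\rceil}$ is attained both for shrinking and for expanding supports. In both cases, deciding whether a given interval is admissible is coNP-complete when $\kappa$ is unrestricted. Under the Strong Exponential Time Hypothesis, the exponent of our running time is optimal up to an additive constant.

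**Keywords:** Parametric Optimization, Sensitivity Analysis, Linear Optimization, Support Set, Degeneracy, Computational Complexity.

## 1 Introduction

We study the parametric Linear Optimization (LO) problem

$$LP(\epsilon)\qquad \min\{c(\epsilon)^Tx:\ Ax=b(\epsilon),\ x\ge0\}$$

together with its dual

$$LD(\epsilon)\qquad \max\{b(\epsilon)^Ty:\ A^Ty+s=c(\epsilon),\ s\ge0\}.$$

Here $A\in\mathbb R^{m\times n}$ is fixed, $b(\epsilon)=b+\epsilon\triangle b$, $c(\epsilon)=c+\epsilon\triangle c$ and $\epsilon\in\mathbb R$. Feasible solutions $x$ and $(y,s)$ are both optimal exactly when they are *complementary*, that is, $x^Ts=0$. They are *strictly complementary* if also $x+s>0$. The Goldman–Tucker Theorem [11] provides such a pair whenever both problems are feasible.

The *support* of a nonnegative vector $x$ is $\sigma(x)=\{j:x_j>0\}$, and $A_J$ denotes the columns of $A$ indexed by $J$. Throughout, an optimal pair $(x^*,y^*,s^*)$ for $\epsilon=0$ is given, and $P=\sigma(x^*)$. The pair need not be basic or strictly complementary.

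Koltai and Terlaky [16] distinguished three types of sensitivity analysis. We use the names given to them by Ghaffari Hadigheh and Terlaky [9].

- **Type I (Basis Invariancy)** asks where a given basis stays optimal.

- **Type II (Support Set Invariancy)** asks where some optimal solution $x$ has a prescribed relation to $P$. Three cases are listed in [9]:

  1. $\sigma(x)\subseteq P$ (*shrinking*: no production line is opened);
  2. $\sigma(x)\supseteq P$ (*expanding*: no production line is closed);
  3. $\sigma(x)=P$.

- **Type III (Optimal Partition Invariancy)** asks where the supports of the strictly complementary pairs stay the same [1, 7, 12].

The main theorem of [9] concerns Case 3. It states that the admissible values form an interval $\Upsilon_L(\triangle b,\triangle c)$, the *Invariant Support Set* (ISS) interval, and that

$$\Upsilon_L(\triangle b,\triangle c)=\Upsilon_L(\triangle b,0)\cap\Upsilon_L(0,\triangle c).\tag{1}$$

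Two LO problems give its end points [9, Theorem 2.12 and Corollary 2.13]. Case 2 is left open there. Case 1 is asserted to differ from Case 3 only in that the intervals are closed. Example 2 below shows that this assertion fails in general.

ISS analysis was later extended to convex quadratic objectives [8], to problems in general form [10], and to several parameters [13]. Mirnia and Ghaffari-Hadigheh [19] proposed a method for support set expansion in convex quadratic optimization. We could not consult the full text of [19], and we claim no priority for the elementary Proposition 2.3. Recent work studies the values of optimal variables under separate perturbations of the data [15], and the complexity of perturbing the matrix [4].

It is also known that a parametric LO problem can have exponentially many break points [20], and that a planar projection of a $d$-polytope with $N$ facets can have $\Theta(N^{\lfloor d/2\rfloor})$ vertices for fixed $d$ [2]. Disser and Skutella [6] proved it NP-hard to decide whether the solution of a parametric LO problem ever uses a given variable. These phenomena arise when a single data vector varies, whereas Cases 1 and 2 turn out to be easy in that situation. We know of no earlier sharp bound or hardness result for these two cases.

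In this paper we treat the three cases together. For index sets $K\subseteq P\subseteq U$, let

$$\Upsilon_{K,U}=\{\epsilon:\ LP(\epsilon)\text{ has an optimal solution }x\text{ with }K\subseteq\sigma(x)\subseteq U\}.$$

Cases 1, 2 and 3 correspond to $(K,U)=(\emptyset,P)$, $(P,\{1,\dots,n\})$ and $(P,P)$. Put

$$W=U\setminus K,\quad N=|W|,\quad k=\operatorname{rank}A_U-\operatorname{rank}A_K,\quad \kappa=\min\{k,N-k\}.$$

In Case 1, $N-k$ is the dimension of the smallest face of the feasible region containing $x^*$. In Case 2, $k$ measures the primal degeneracy of $x^*$. Thus $\kappa$ can be small in a large problem.

Our main result, Theorem 2.5, writes $\Upsilon_{K,U}$ as a union of at most $2^{\kappa+2}\binom N{\lceil\kappa/2\rceil}$ intersections of a primal and a dual interval. For rational data and fixed $\kappa$ it yields a polynomial algorithm. For $N=0$ it reduces to (1). Theorem 2.7 gives a second bound for Cases 1 and 2, which does not involve $\kappa$. Theorems 2.11 and 2.12 show that, already in these two cases, the order of the first bound is attained and the problem is coNP-complete for unrestricted $\kappa$. Theorem 2.12 also gives a conditional lower bound on the running time for each fixed $\kappa\ge3$.

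Section 2 contains these results and their proofs. Section 3 presents small examples, and Section 4 concludes.

## 2 Type II Sensitivity Analysis with Variable Support Sets

An interval may be empty, a singleton or unbounded. Statements on running time assume rational data. They refer to the binary size $L$ of the instance, with the matrix stored as a list of nonzero entries. We start with two auxiliary facts.

**Lemma 2.1** *Consider a finite system of linear equations and weak or strict linear inequalities in $(\epsilon,z)$. The values of $\epsilon$ for which it is solvable form an interval, which is determined by at most five LO problems. For rational data, its finite end points have polynomial size.*

**Proof:** The solution set is convex, so its projection is an interval. Solvability is tested by maximizing a common slack $\theta\le1$ in the strict inequalities. If the solution set is nonempty, its closure is obtained by making all inequalities weak. The end points are then the optimal values of two LO problems. Two more solvability tests decide whether they belong to the interval. □

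**Lemma 2.2** *Let $\lfloor d/2\rfloor\le N/2$. The nonnegative vectors in an affine subspace of $\mathbb R^N$ of dimension at most $d$ have at most $2^{d+1}\binom N{\lfloor d/2\rfloor}$ different supports.*

**Proof:** Intersect the subspace with $\{z\ge0,\ \sum_jz_j\le R\}$, where $R$ is so large that every support still occurs. The result is a polytope of dimension $d'\le d$ with at most $N+1$ facets. A support $S$ defines the nonempty face on which $z_j=0$ for all $j\notin S$. Since $S$ is the largest support on this face, different supports define different faces.

For $d'\le1$ there are at most $2d'+1$ nonempty faces, and the claim holds. For $d'\ge2$, the Upper Bound Theorem [17] says that there are no more faces than in the polar of the cyclic $d'$-polytope with $N+1$ vertices. That polar is simple, and it has

$$\binom{N+1-\lceil d'/2\rceil}{\lfloor d'/2\rfloor}+\binom{N-\lfloor d'/2\rfloor}{\lceil d'/2\rceil-1}\le2\binom N{\lfloor d/2\rfloor}$$

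vertices. Each vertex lies in $2^{d'}$ faces, and each nonempty face contains a vertex. □

### 2.1 Perturbation of One Data Vector

In Cases 1 and 2, convexity survives as long as only one vector varies.

**Proposition 2.3** *Suppose that $K=P$ or $U=P$, and that $\triangle b=0$ or $\triangle c=0$. Then $\Upsilon_{K,U}$ is an interval containing zero.*

**Proof:** Clearly $0\in\Upsilon_{K,U}$. Let $(x,y,s)$ be optimal at $\epsilon$, with $K\subseteq\sigma(x)\subseteq U$. If $K=P$ then $s^Tx^*=0$, and if $U=P$ then $x^Ts^*=0$. For $\theta\in(0,1)$, the triple

$$(x^\theta,y^\theta,s^\theta)=(1-\theta)(x^*,y^*,s^*)+\theta(x,y,s)$$

is feasible at $\theta\epsilon$. If $\triangle c=0$, then $(y,s)$ and $(y^*,s^*)$ are feasible at $\theta\epsilon$, and one of them is complementary to $x^\theta$. If $\triangle b=0$, then $x$ and $x^*$ are feasible at $\theta\epsilon$, and one of them is complementary to $s^\theta$. The supports of $x$, $x^*$ and $x^\theta$ all lie between $K$ and $U$. Hence $\theta\epsilon\in\Upsilon_{K,U}$. □

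### 2.2 Simultaneous Perturbation

Now let $K\subseteq P\subseteq U$, $\triangle b$ and $\triangle c$ be arbitrary. For $B\subseteq W$ define

$$\begin{aligned}
\Upsilon^b_B&=\{\epsilon:\ Ax=b(\epsilon)\text{ for some }x\ge0\text{ with }K\subseteq\sigma(x)\subseteq K\cup B\},\\
\Upsilon^c_B&=\{\epsilon:\ A^Ty+s=c(\epsilon)\text{ for some }y\text{ and }s\ge0\text{ with }s_{K\cup B}=0\}.
\end{aligned}$$

Lemma 2.1 applies to both sets. The first does not depend on $\triangle c$, and the second does not depend on $\triangle b$.

To select the sets $B$ that matter, we use a reduced problem. Forbidden variables are set to zero, as in [9]. In addition, the variables that must be positive are made free:

$$\begin{aligned}
\overline{LP}(\epsilon)\qquad&\min\{c(\epsilon)^Tx:\ Ax=b(\epsilon),\ x_W\ge0,\ x_j=0\ (j\notin U)\},\\
\overline{LD}(\epsilon)\qquad&\max\{b(\epsilon)^Ty:\ A^Ty+s=c(\epsilon),\ s_W\ge0,\ s_K=0\}.
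\end{aligned}$$

These problems are dual to each other, with duality gap $x_W^Ts_W$. Let $\Lambda$ be the closed interval on which both are feasible. It contains zero.

For $\epsilon\in\Lambda$, the Goldman–Tucker Theorem gives a unique set $B(\epsilon)\subseteq W$ such that some feasible pair of the reduced problems satisfies

$$\sigma(x_W)=B(\epsilon),\qquad\sigma(s_W)=W\setminus B(\epsilon).\tag{2}$$

Every optimal pair of the reduced problems has $x_{W\setminus B(\epsilon)}=0$ and $s_{B(\epsilon)}=0$. Put $\mathcal F=\{B(\epsilon):\epsilon\in\Lambda\}$.

**Lemma 2.4** *$|\mathcal F|\le2^{\kappa+2}\binom N{\lceil\kappa/2\rceil}$.*

**Proof:** For fixed $\epsilon$, the equations of $\overline{LP}(\epsilon)$ determine $x_W$ up to an element of

$$\{z\in\mathbb R^W:\ A_Wz\in\operatorname{im}A_K\},$$

a space of dimension $N-k$. The equations of $\overline{LD}(\epsilon)$ determine $s_W$ up to an element of $\{A_W^Ty:A_K^Ty=0\}$, a space of dimension $k$. All these equations are jointly linear in $\epsilon$ and the variables. As $\epsilon$ varies, $x_W$ and $s_W$ therefore stay in affine spaces of dimensions at most $N-k+1$ and $k+1$.

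By (2), the support of either vector determines $B(\epsilon)$. Apply Lemma 2.2 with $d=\kappa+1$, noting that $\lfloor d/2\rfloor=\lceil\kappa/2\rceil\le\kappa\le N/2$. □

**Theorem 2.5** *For all $K\subseteq P\subseteq U$,*

$$\Upsilon_{K,U}=\bigcup_{B\in\mathcal F}\left(\Upsilon^b_B\cap\Upsilon^c_B\right),\qquad|\mathcal F|\le2^{\kappa+2}\binom N{\lceil\kappa/2\rceil}.\tag{3}$$

*The family $\mathcal F$ and all intervals in (3) can be found by solving $O(|\mathcal F|)$ LO problems. For rational data this takes time $|\mathcal F|\,L^{O(1)}$. The implied constants are absolute.*

**Proof:** Let $\epsilon\in\Upsilon^b_B\cap\Upsilon^c_B$. The two definitions supply complementary feasible solutions of $LP(\epsilon)$ and $LD(\epsilon)$ with $K\subseteq\sigma(x)\subseteq U$. Thus $\epsilon\in\Upsilon_{K,U}$.

Conversely, let $x$ be optimal for $LP(\epsilon)$ with $K\subseteq\sigma(x)\subseteq U$, and let $(y,s)$ be optimal for $LD(\epsilon)$. Complementarity gives $s_K=0$. The pair is therefore feasible for the reduced problems, with zero gap. Hence $\epsilon\in\Lambda$, and $B=B(\epsilon)$ satisfies $x_{W\setminus B}=0$ and $s_B=0$. This gives $\epsilon\in\Upsilon^b_B\cap\Upsilon^c_B$. Together with Lemma 2.4, it proves (3).

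We turn to the computation. For a given $\epsilon\in\Lambda$, one LO problem finds a feasible reduced pair with $c(\epsilon)^Tx=b(\epsilon)^Ty$ and $x_W+s_W>0$, and so it finds $B(\epsilon)$. For a given $B$, condition (2) describes

$$\Lambda_B=\{\epsilon\in\Lambda:B(\epsilon)=B\}$$

by a system of the kind in Lemma 2.1. The intervals $\Lambda_B$, $B\in\mathcal F$, partition $\Lambda$.

Keep a list of the uncovered subintervals of $\Lambda$, initially $\Lambda$ itself. Take one of them and choose $\epsilon$ in it: the midpoint of a bounded interval, the point at distance one from the end of a half-line, or zero for $\mathbb R$. Compute $B=B(\epsilon)$ and the intervals $\Lambda_B$, $\Upsilon^b_B$, $\Upsilon^c_B$. Remove $\Lambda_B$ from the chosen subinterval, which leaves at most two pieces.

Each round finds a new member of $\mathcal F$ and uses a bounded number of LO problems. Every end point in the list is an end point of $\Lambda$ or of some $\Lambda_B$. By Lemma 2.1, all chosen values of $\epsilon$ thus have size polynomial in $L$. □

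**Remark 2.1** If $K=U=P$, then $\mathcal F=\{\emptyset\}$. Setting $\triangle c=0$ in (3) gives $\Upsilon^b_\emptyset=\Upsilon_L(\triangle b,0)$, and setting $\triangle b=0$ gives $\Upsilon^c_\emptyset=\Upsilon_L(0,\triangle c)$. So (3) becomes (1).

**Remark 2.2** The proof of the identity in (3) also applies when $b(\epsilon)$ and $c(\epsilon)$ are affine in $\epsilon\in\mathbb R^p$. The dimension $\kappa+1$ in Lemma 2.4 becomes $\kappa+p$. For fixed $\kappa$ and $p$, the admissible region is then a union of $O(N^{\lfloor(\kappa+p)/2\rfloor})$ convex sets as $N\to\infty$.

**Corollary 2.6** *If $\kappa=0$, then $|\mathcal F|\le3$, and $\Upsilon_{K,U}$ consists of an interval and at most two further points. This applies to Case 1 when $x^*$ is a vertex, and to Case 2 when $\operatorname{rank}A_P=\operatorname{rank}A$.*

**Proof:** By the proof of Lemma 2.4, one of $x_W$, $s_W$ is determined by $\epsilon$. This vector is a nonnegative affine function on $\Lambda$, so its support is constant on the interior of $\Lambda$. Thus $B(\epsilon)$ equals a fixed set $B$ there. By the proof of Theorem 2.5, $\Upsilon_{K,U}$ differs from $\Upsilon^b_B\cap\Upsilon^c_B$ at most in the end points of $\Lambda$. □

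In Cases 1 and 2 there is also a bound that is useful for highly degenerate problems. Let $\tau$ be the number of distinct values among $0$ and the numbers

$$\triangle c_J^TA_{IJ}^{-1}\triangle b_I,\tag{4}$$

where $A_{IJ}$ runs over the nonsingular square submatrices of $A$. The proof bounds break points by counting slopes, an idea found in Carstensen [5]; see also [18].

**Theorem 2.7** *If $K=P$ or $U=P$, then $|\mathcal F|\le4\tau+1$.*

**Proof:** It suffices to show that $B(\epsilon)$ takes at most $2\tau$ values on $\Lambda_+=\Lambda\cap(0,\infty)$. Negative values of $\epsilon$ are handled by changing the signs of both directions, which preserves (4).

Let $K=P$ and $\epsilon>0$. Since $x^*_W=0$, the substitution $x=x^*+\epsilon\xi$ turns $\overline{LP}(\epsilon)$ into

$$\psi(\epsilon)=\min\{c(\epsilon)^T\xi:\ A\xi=\triangle b,\ \xi_W\ge0,\ \xi_j=0\ (j\notin U)\},$$

with $\sigma(x_W)=\sigma(\xi_W)$. The feasible set no longer depends on $\epsilon$, so $\psi$ is concave and piecewise linear on $\Lambda_+$.

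Suppose $\xi$ is optimal at an interior point of a maximal linear piece. The affine function $c(\epsilon)^T\xi$ dominates $\psi$ and touches it there, so it equals $\psi$ on the whole piece. Hence the optimal set, and with it $B(\epsilon)$, is constant in the interior of the piece. The slope of the piece is $\triangle c^T\xi$.

By fixing the signs of the free variables and passing to an optimal vertex, we may assume that the nonzero entries of $\xi$ index independent columns. The slope is then zero or of the form (4). Different pieces have different slopes. So $\Lambda_+$ splits into at most $\tau$ open intervals and $\tau$ points, on each of which $B(\epsilon)$ is constant.

Now let $U=P$. Then $c_U=A_U^Ty^*$, and the substitution $y=y^*+\epsilon\zeta$ turns $\overline{LD}(\epsilon)$ into

$$\max\{b(\epsilon)^T\zeta:\ A_K^T\zeta=\triangle c_K,\ A_W^T\zeta\le\triangle c_W\},$$

with $s_W=\epsilon(\triangle c_W-A_W^T\zeta)$. The same argument applies to this convex value function, whose slopes are $\triangle b^T\zeta$. The optimal set contains a minimal face of the feasible set, which can be written as $\{\zeta:A_J^T\zeta=\triangle c_J\}$ with independent columns $A_J$. Choose $I$ with $A_{IJ}$ nonsingular, and take the point of this face that vanishes outside $I$. Its slope is (4), or zero if $J=\emptyset$. □

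**Corollary 2.8** *Let $K=P$ or $U=P$. If $\triangle b=0$ or $\triangle c=0$, a bounded number of LO problems determines $\Upsilon_{K,U}$. If $A$, $\triangle b$, $\triangle c$ are integral and all subdeterminants of $A$ have absolute value at most $D\ge1$, then*

$$|\mathcal F|\le4D\left(2D\|\triangle b\|_1\|\triangle c\|_1+1\right)+1.$$

**Proof:** In the first situation $\tau=1$. In the second, Cramer's rule writes (4) as an integer of absolute value at most $D\|\triangle b\|_1\|\triangle c\|_1$ divided by a positive integer not exceeding $D$. □

For totally unimodular matrices, such as those of transportation and assignment problems, the bound is $8\|\triangle b\|_1\|\triangle c\|_1+5$, whatever the size of the problem.

### 2.3 The Number of Intervals in the Worst Case

We now show that the many intervals allowed by (3) can be separated by gaps. We construct instances of Case 2 and transfer them to Case 1 by duality.

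In an instance of Case 2, call $\epsilon$ *good* if $\overline{LP}(\epsilon)$ has an optimal solution with $x_P>0$. Call $\epsilon$ *bad* if $\overline{LP}(\epsilon)$ has no optimal solution with $x_P\ge0$.

**Lemma 2.9** *Consider an instance of Case 2 in which $A$ has full row rank and $(x^*,y^*,s^*)$ is strictly complementary. Its set $\Upsilon_{K,U}$ contains every good value and no bad value. There is an instance of Case 1, with the same $N$ and $\kappa$, whose set also contains every good value and no bad value. Its matrix has at most $(m+1)n$ nonzero entries.*

**Proof:** Let $\Upsilon'$ be the set of $\epsilon$ for which $LD(\epsilon)$ has an optimal solution with $s_P=0$. In Case 2, $\overline{LP}(\epsilon)$ is a relaxation of $LP(\epsilon)$, so good values lie in $\Upsilon_{K,U}$. Complementarity gives $\Upsilon_{K,U}\subseteq\Upsilon'$. If $\epsilon\in\Upsilon'$, an optimal pair with $s_P=0$ is also optimal for the reduced problems, so $\epsilon$ is not bad.

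It remains to realize $\Upsilon'$ in Case 1. Order the columns so that $A=(A_1\ A_2)$ with $A_1$ nonsingular, and put

$$G=\big(-(A_1^{-1}A_2)^T\ \ I\big),\qquad\bar x(\epsilon)=(A_1^{-1}b(\epsilon),0).$$

Then $\ker G=\operatorname{im}A^T$. For $s=c(\epsilon)-A^Ty$ we have $\bar x(\epsilon)^Ts=\bar x(\epsilon)^Tc(\epsilon)-b(\epsilon)^Ty$. Hence the optimal solutions of

$$\min\{\bar x(\epsilon)^Ts:\ Gs=Gc(\epsilon),\ s\ge0\}$$

are the optimal slack vectors of $LD(\epsilon)$. Take $s^*$ as the given solution. Its support $Z$ is the complement of $P$, so the set of Case 1 for this problem is $\Upsilon'$. Finally, $|Z|=N$ and

$$|Z|-\operatorname{rank}G_Z=\dim\{s\in\operatorname{im}A^T:s_P=0\}=k,$$

so $\kappa$ is unchanged. □

Our construction is a base-$M$ variant of Yarotsky's sawtooth expansion of the square function [22], which was used in optimization models in [3]. Long parametric paths are known from [2, 20]. The form below lets us prescribe the supports that occur along the path.

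Fix integers $M,q\ge1$. The nonnegative variables are $x_{li}$ ($1\le l\le q$, $0\le i\le M$) and $v_0,\dots,v_q$. In the constructions, $x$ denotes the array $(x_{li})$. Problem $S(\epsilon)$ minimizes $(3-2\epsilon)v_0-v_1$ subject to

$$\sum_ix_{1i}=\epsilon,\qquad\sum_ix_{l+1,i}=\sum_ix_{li},\qquad\sum_ii\,x_{l+1,i}=M\sum_{i\text{ odd}}x_{li}\qquad(1\le l<q),\tag{5}$$

$$M(v_0-1)=\sum_ii\,x_{1i},\qquad M^2(v_l-1)=v_{l+1}-1+\sum_ii(M-i)x_{li}\qquad(1\le l\le q),\tag{6}$$

where $v_{q+1}$ stands for the constant $1$.

Equations (6) determine $v$ from $x$, and $x\ge0$ implies $v\ge1$. For $\epsilon\ge0$ the feasible set is bounded, and it is nonempty because we may take $x_{l0}=\epsilon$ for all $l$. At $\epsilon=0$ it is the single point $x=0$, $v=1$.

The $2q-1$ rows of (5) are linearly independent. Indeed, for $q\ge2$ the last block of variables occurs in just two rows, with the independent coefficient vectors $(1)_i$ and $(i)_i$. Remove these rows and use induction.

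**Lemma 2.10** *Let $\epsilon_r=1+r/M^q$ for $r=0,\dots,M^q$.*

1. *$S(\epsilon_r)$ has a unique optimal solution. In it, $\sum_{i\text{ odd}}x_{qi}$ equals $0$ for even $r$ and $\epsilon_r$ for odd $r$.*
2. *Let $a_1,\dots,a_q$ be integers with $0\le2a_l<M$. For some $r$, this solution has $x_{li}=0$ whenever $i\notin\{2a_l,2a_l+1\}$.*

**Proof:** Let $\epsilon>0$ and let $x$ be feasible. Each $\lambda_l=(x_{li}/\epsilon)_i$ is a probability distribution on $\{0,\dots,M\}$. Write $Mu_l$ for its mean and $V_l$ for its variance. By (5),

$$u_{l+1}=\sum_{i\text{ odd}}\lambda_{li}$$

for $l<q$, and we define $u_{q+1}$ by the same formula. Put $h(u)=u(1-u)$. Then

$$V_l=\sum_{i<j}(j-i)^2\lambda_{li}\lambda_{lj},\qquad h(u_{l+1})=\sum_{i<j,\ j-i\text{ odd}}\lambda_{li}\lambda_{lj}.$$

Hence $\delta_l=V_l-h(u_{l+1})$ is nonnegative. It vanishes exactly when the support of $\lambda_l$ is contained in a pair of consecutive integers. Moreover,

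$$\sum_ii(M-i)\lambda_{li}=M^2h(u_l)-V_l=M^2h(u_l)-h(u_{l+1})-\delta_l.$$

By (6), $v_0=1+\epsilon u_1$ and $v_1=1+\epsilon\sum_lM^{-2l}\sum_ii(M-i)\lambda_{li}$. The last sum telescopes. Up to a term depending only on $\epsilon$, the objective is therefore $\epsilon$ times

$$(u_1+1-\epsilon)^2+M^{-2q}h(u_{q+1})+\sum_{l=1}^qM^{-2l}\delta_l.\tag{7}$$

All terms in (7) are nonnegative.

For each $u_l\in[0,1]$, exactly one distribution has mean $Mu_l$ and $\delta_l=0$. It gives $u_{l+1}=\operatorname{dist}(Mu_l,2\mathbb Z)$. So at $\epsilon_r$, exactly one feasible point has $u_1=r/M^q$ and all $\delta_l=0$. By induction it satisfies $u_{l+1}=\operatorname{dist}(M^lu_1,2\mathbb Z)$. In particular, $u_{q+1}$ is $0$ for even $r$ and $1$ for odd $r$. Thus (7) vanishes at this point and at no other, which proves the first statement.

For the second, put $u_{q+1}=0$. For $l=q,\dots,1$, set

$$\lambda_{l,2a_l}=1-u_{l+1},\qquad\lambda_{l,2a_l+1}=u_{l+1},\qquad u_l=(2a_l+u_{l+1})/M,$$

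with all other entries zero. Then $r=M^qu_1$ is an integer in $[0,M^q]$. The point $x=\epsilon_r\lambda$ satisfies (5) at $\epsilon_r$ and makes (7) vanish. □

**Theorem 2.11** *Let $1\le\kappa\le N/2$ and $q=\lceil\kappa/2\rceil$. For every instance with these values of $N$ and $\kappa$, the set $\Upsilon_{K,U}$ has at most $4(11N/q)^q$ connected components. In each of Cases 1 and 2, some such instance has more than $\frac12\big(N/(3q)\big)^q$ components. For fixed $\kappa$, the maximum is therefore $\Theta(N^{\lceil\kappa/2\rceil})$.*

**Proof:** The upper bound follows from (3), since $2^{\kappa+2}\le4\cdot4^q$ and $\binom Nq\le(eN/q)^q$.

For the lower bound, put $\eta=\kappa-(2q-1)\in\{0,1\}$ and $M=\lfloor(N-\eta)/q\rfloor-1$. Since $N-\eta\ge4q-2\ge2q$, we have $M\ge1$. Also $3Mq\ge(M+2)q\ge N$.

Add to $S(\epsilon)$ a variable $z\ge0$ of zero cost and the row

$$z+2\sum_{i\text{ odd}}x_{qi}=1.$$

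If $\eta=1$, add another variable and a row fixing it at zero. Finally, add variables with zero column and cost one until there are exactly $N$ variables other than $v$ and $z$.

At $\epsilon=0$ the primal optimal solution is unique, so it belongs to a strictly complementary pair. Its support $P$ consists of $v$ and $z$. These columns vanish in (5) and in the optional row, and they form a nonsingular matrix in the other rows. Hence $A$ has full row rank, and Case 2 has $k=2q-1+\eta=\kappa\le N-k$.

In the reduced problem $z$ is free, so the optimal $(x,v)$ are those of $S(\epsilon)$. By Lemma 2.10, at $\epsilon_r$ we get $z=1$ for even $r$ and $z=1-2\epsilon_r<0$ for odd $r$. The values $\epsilon_0<\dots<\epsilon_{M^q}$ are thus alternately good and bad. Lemma 2.9 gives more than $M^q/2$ components in both cases. □

### 2.4 The Complexity of the Interval around Zero

One might hope to find the component containing zero without listing all intervals. We therefore consider the question

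$$\text{Is }[0,2]\subseteq\Upsilon_{K,U}\,?\tag{8}$$

For fixed $\kappa$, Theorem 2.5 answers it in time $O(L^{\lceil\kappa/2\rceil+\gamma})$, where $\gamma$ is an absolute constant.

We use the following consequence of the Strong Exponential Time Hypothesis (SETH) [14]. There is no $\rho<1$ such that satisfiability of formulas in conjunctive normal form, with $\nu$ variables and $C$ clauses, can be decided in time $2^{\rho\nu}(\nu+C)^{O(1)}$. Our reduction splits the variables into groups and lists their assignments, a standard device [21].

**Theorem 2.12** *The following statements hold in each of Cases 1 and 2.*

1. *Question (8) is coNP-complete. It remains coNP-hard under the promise that a positive answer implies $[0,\infty)\subseteq\Upsilon_{K,U}$.*
2. *Assume SETH, and fix $\kappa\ge3$ and $\delta>0$. No algorithm answers (8) in time $O(L^{\lceil\kappa/2\rceil-\delta})$ on all instances with this value of $\kappa$.*

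*In Case 2, question (8) is strongly coNP-complete even when $\triangle b$ and $\triangle c$ each have one nonzero entry.*

**Proof:** Suppose the answer to (8) is negative. Consider $0$, $2$ and the finite end points of the intervals in (3). One of these numbers, or the midpoint of two of them, lies in $[0,2]\setminus\Upsilon_{K,U}$. It has polynomial size by Lemma 2.1. For a given $\epsilon$, membership in $\Upsilon_{K,U}$ is the solvability of a linear system: primal and dual feasibility, equal objective values, $x_K>0$, and $x_j=0$ for $j\notin U$. So (8) is in coNP.

Take a formula with $\nu$ variables and $C\ge1$ clauses, and an integer $q\ge1$. Adding unused variables if necessary, split the variables into $q$ groups of size $g=\lceil\nu/q\rceil$. Number the assignments of each group by $0,\dots,2^g-1$, and put $M=2^{g+1}-1$. Let $\alpha_{jli}=1$ if assignment $\lfloor i/2\rfloor$ of group $l$ satisfies a literal of clause $j$, and let $\alpha_{jli}=0$ otherwise.

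Add to $S(\epsilon)$ nonnegative variables $t_j$, $z_{jl}$, $z_0$ of zero cost, and the rows

$$\begin{aligned}
t_j-z_{jl}&=\sum_i\alpha_{jli}x_{li}\qquad(1\le j\le C,\ 1\le l\le q),\\
z_0+2\sum_jt_j&=1+2(C-1)\sum_ix_{1i}.
\end{aligned}\tag{9}$$

At $\epsilon=0$ every feasible solution has $x=0$ and $v=1$, and is optimal. As the given solution take the one with $t_j=z_{jl}=z_0=1/(2C+1)$. Its support $P$ consists of $v$, $t$ and $z$. This support is maximal among optimal solutions, so the solution belongs to a strictly complementary pair.

The columns in $P$ vanish in (5) and have full row rank in (6) and (9). Thus $A$ has full row rank. In Case 2 we have $k=2q-1$ and $N=q(M+1)\ge4q$, so $\kappa=2q-1$. Adding one variable and a row fixing it at zero gives $\kappa=2q$ instead.

In the reduced problem $t$ and $z$ are free. Its optimal solutions are therefore those of $S(\epsilon)$, completed by any solution of (9). Consider the convex function

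$$F(x)=\sum_{j=1}^C\max_{1\le l\le q}\sum_i\alpha_{jli}x_{li}$$

on the product of simplices $\{x\ge0:\sum_ix_{li}=\epsilon\text{ for all }l\}$. A vertex of this product selects an assignment for each group. There $F$ equals $\epsilon$ times the number of satisfied clauses.

Suppose the formula is unsatisfiable, and let $\epsilon\ge0$. By convexity, $F\le(C-1)\epsilon$ on the whole product. Take an optimal solution of $S(\epsilon)$ and set

$$t_j=\max_l\sum_i\alpha_{jli}x_{li}+\frac1{2C+1}.$$

Then (9) gives $z_{jl}\ge1/(2C+1)$ and $z_0\ge1/(2C+1)$. Hence every $\epsilon\ge0$ is good.

Suppose instead that the group assignments $a_1,\dots,a_q$ satisfy the formula. By Lemma 2.10, the unique optimal solution of some $S(\epsilon_r)$ has $F(x)=C\epsilon_r$. If all $z_{jl}\ge0$, then $\sum_jt_j\ge C\epsilon_r$, and (9) gives $z_0\le1-2\epsilon_r<0$. Hence $\epsilon_r\in[1,2]$ is bad.

By Lemma 2.9 we obtain an instance of each case whose set contains $[0,\infty)$ if the formula is unsatisfiable, and misses a point of $[1,2]$ otherwise.

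For the first statement choose $q=\nu$, so that $M=3$. Both reductions run in polynomial time. In Case 2, all data and the given primal solution have numerators and denominators of size $O(C)$ in absolute value. The parameter occurs only in the first row of (5) and in the cost of $v_0$. This also proves the last assertion of the theorem.

For the second statement fix $q=\lceil\kappa/2\rceil\ge2$, and assume without loss of generality that $\delta\le1$. The instance of Case 2 has $O(C)$ rows, $O(2^{\nu/q}+C)$ columns, and entries of $O(\nu+\log C)$ bits. In the instance of Case 1, each row of $G$ is obtained by solving a linear system of order $O(C)$. A strictly complementary $s^*$ is obtained in the same time: choose the multipliers of (6) so that the slacks of $v$ vanish, set those of (9) to zero, and then add a large constant to all slacks outside $P$. The last step is possible because the indicator vector of these variables is a combination of the rows (5) and the optional row.

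Both instances thus have size, and are built in time, $2^{\nu/q}(\nu+C)^{O(1)}$. An algorithm with running time $O(L^{q-\delta})$ would decide satisfiability in time $2^{(1-\delta/q)\nu}(\nu+C)^{O(1)}$, contrary to SETH. □

**Remark 2.3** In these instances the right end point of the component containing zero is either $+\infty$ or at most $2$. Unless P = NP, no polynomial algorithm can therefore decide even whether this end point is finite.

## 3 Illustrative Examples

The first example shows that neither convexity nor formula (1) extends to Case 2.

**Example 1:** Consider

$$\min\{(1-\epsilon)x_2+(3-2\epsilon)x_3:\ x_1+x_2+x_3=\epsilon,\ 2x_2+x_4=1,\ x\ge0\},$$

with $x^*=(0,0,0,1)^T$. In Case 2 we have $N=3$ and $\kappa=1$. For $\epsilon>0$ the reduced problem uses the cheapest of $x_1,x_2,x_3$. Three members of $\mathcal F$ are listed below.

| $B$ | $\Upsilon^b_B$ | $\Upsilon^c_B$ | Intersection |
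|---|---|---|---|
| $\{1\}$ | $[0,\infty)$ | $(-\infty,1]$ | $[0,1]$ |
| $\{2\}$ | $[0,\frac12)$ | $[1,2]$ | $\emptyset$ |
| $\{3\}$ | $[0,\infty)$ | $[2,\infty)$ | $[2,\infty)$ |

The other members, $\emptyset$, $\{1,2\}$ and $\{2,3\}$, contribute the points $0$, $1$ and $2$. Hence $\Upsilon_{K,U}=[0,1]\cup[2,\infty)$. Perturbing only the right hand side gives $[0,\infty)$, and perturbing only the objective gives $\mathbb R$. Neither separate analysis detects the gap $(1,2)$.

The next example is the dual of the first, written in standard form.

**Example 2:** Consider

$$\min\{\epsilon x_1+x_4:\ -x_1+x_2-2x_4=1-\epsilon,\ -x_1+x_3=3-2\epsilon,\ x\ge0\},$$

with $x^*=(1,2,4,0)^T$. The ISS interval is $\{0\}$, and the problem is unbounded for $\epsilon<0$. For $0\le\epsilon\le1$ the choice $x_1=x_4=0$ is optimal. For $\epsilon\ge2$ the choice $x_1=2\epsilon-3$, $x_4=0$ is optimal.

For $1<\epsilon<2$, the requirement $x_1+2x_4\ge\epsilon-1$ is not met by the lower bound $\max\{0,2\epsilon-3\}$ on $x_1$ alone. Using $x_4$ for the remainder is strictly cheaper than increasing $x_1$. So the set of Case 1 is $[0,1]\cup[2,\infty)$, which is not an interval.

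The last example shows that both additional points in Corollary 2.6 can occur.

**Example 3:** Consider Case 2 for

$$\min\{(2-\epsilon)x_3+(2+\epsilon)x_4:\ x_1-x_3=1-\epsilon,\ x_2-x_4=1+\epsilon,\ x\ge0\},$$

with $x^*=(1,1,0,0)^T$. Here $\kappa=0$ and $\Lambda=[-2,2]$. For $|\epsilon|<2$ the reduced problem has the unique optimal solution $(1-\epsilon,1+\epsilon,0,0)^T$. At $\epsilon=2$ the point $(1,3,2,0)^T$ is optimal, and at $\epsilon=-2$ the point $(3,1,0,2)^T$ is optimal. Therefore $\Upsilon_{K,U}=\{-2\}\cup(-1,1)\cup\{2\}$.

## 4 Conclusions

The intersection formula of [9] is the one-term case of formula (3), which covers every pair of bounds $K\subseteq P\subseteq U$ on the support. For fixed $\kappa\ge1$, the largest possible number of components is $\Theta(N^{\lceil\kappa/2\rceil})$, and for rational data all of them can be found in polynomial time.

For shrinking and expanding supports, perturbing one data vector always gives an interval that a bounded number of LO problems determines. Perturbing both can give exponentially many components, and it makes question (8) coNP-complete. For expanding supports, one varying resource and one varying price already suffice.

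Under SETH, the exponents in our upper and lower bounds on the running time differ by an additive constant. Determining that constant remains open.

## References

[1] I. Adler, R.D.C. Monteiro, A geometric view of parametric linear programming, Algorithmica 8 (1992) 161-176.

[2] N. Amenta, G.M. Ziegler, Deformed products and maximal shadows of polytopes, in: Advances in Discrete and Computational Geometry, Contemporary Mathematics 223, AMS (1999) 57-90.

[3] B. Beach, R. Hildebrand, J. Huchette, Compact mixed-integer programming relaxations in quadratic optimization, arXiv:2011.08823, 2020.

[4] L. Boveroux, M. Carvalho, A. Lodi, Q. Louveaux, On the complexity of linear programs with parametric constraint matrices, arXiv:2610.20422, 2026.

[5] P.J. Carstensen, Complexity of some parametric integer and network programming problems, Mathematical Programming 26 (1983) 64-75.

[6] Y. Disser, M. Skutella, The simplex algorithm is NP-mighty, arXiv:1311.5935, 2013.

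[7] A. Ghaffari Hadigheh, O. Romanko, T. Terlaky, Sensitivity analysis in convex quadratic optimization: Simultaneous perturbation of the objective and right-hand-side vectors, Algorithmic Operations Research 2 (2007) 94-111.

[8] A. Ghaffari Hadigheh, T. Terlaky, Sensitivity analysis in convex quadratic optimization: Invariant support set interval, Optimization 54 (2005) 59-79.

[9] A. Ghaffari Hadigheh, T. Terlaky, Sensitivity analysis in linear optimization: Invariant support set intervals, European Journal of Operational Research 169 (2006) 1158-1175. Statement numbers refer to the revised version of June 2004.

[10] A. Ghaffari Hadigheh, T. Terlaky, Generalized support set invariancy sensitivity analysis in linear optimization, Journal of Industrial and Management Optimization 2 (2006) 1-18.

[11] A.J. Goldman, A.W. Tucker, Theory of linear programming, in: H.W. Kuhn, A.W. Tucker (Eds.), Linear Inequalities and Related Systems, Princeton University Press (1956) 53-97.

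[12] H.J. Greenberg, Simultaneous primal-dual right-hand-side sensitivity analysis from a strictly complementary solution of a linear program, SIAM Journal on Optimization 10 (2000) 427-442.

[13] M. Hladík, Multiparametric linear programming: Support set and optimal partition invariancy, European Journal of Operational Research 202 (2010) 25-31.

[14] R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, Journal of Computer and System Sciences 62 (2001) 367-375.

[15] B. Istace, G. Derval, B. Miftari, Q. Louveaux, Analyzing changes in optimal variables in linear programming with uncertain parameters, arXiv:2606.18830, 2026.

[16] T. Koltai, T. Terlaky, The difference between the managerial and mathematical interpretation of sensitivity analysis results in linear programming, International Journal of Production Economics 65 (2000) 257-274.

[17] P. McMullen, The maximum numbers of faces of a convex polytope, Mathematika 17 (1970) 179-184.

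[18] C. Michini, Y. Wang, Polyhedral structures for parametric linear programs, arXiv:2612.23316, 2026.

[19] K. Mirnia, A. Ghaffari-Hadigheh, Support set expansion sensitivity analysis in convex quadratic optimization, Optimization Methods and Software 22 (2007) 601-616.

[20] K.G. Murty, Computational complexity of parametric linear programming, Mathematical Programming 19 (1980) 213-219.

[21] M. Pătraşcu, R. Williams, On the possibility of faster SAT algorithms, in: Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms (2010) 1065-1075.

[22] D. Yarotsky, Error bounds for approximations with deep ReLU networks, Neural Networks 94 (2017) 103-114.
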